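\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bP}{\boldsymbol{P}}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Convergence Proof for the Penalty Method\\ in Stackelberg Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dayan{\i}kl{\i} and Lauri\`ere replace a Stackelberg mean field game by a penalized single-level control problem. Their main theorem says that, for Lipschitz data and a nonempty feasible set, uniform limits of approximate minimizers of the penalized problem are approximate minimizers of the constrained one. We give a short proof, which consists of one comparison lemma and one chain of inequalities. When the initial law has four moments, the same lemma also bounds the three errors of their numerical method: those due to particles, to time steps (for data and controls that are H\"older in time), and to neural networks (for Lipschitz controls and a suitable smooth periodic activation). The particle rate they state is recovered in dimension at least three. In dimensions one and two we prove it under a moment of order greater than four, and show that four moments are not enough.
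\end{abstract}

{\small\noindent\textbf{Keywords.} mean field games, Stackelberg equilibrium, penalty method, neural networks

\noindent\textbf{AMS subject classifications.} 49N90, 91A15, 65C30, 41A25.}

\section{Introduction.}

A regulator who sets incentives for a large population faces two nested problems. The agents answer each policy with a Nash equilibrium, and the regulator, called the principal, looks for the policy whose equilibrium costs her the least. In the mean field limit, the equilibrium is described by a forward-backward stochastic differential equation. Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} remove the nesting by running the backward equation forward and charging the principal for missing its terminal condition. They then simulate the resulting problem with particles, time steps and neural networks.

Their main theorem, \cite[Theorem 3.5]{DL}, justifies the penalization. Three further results estimate the errors of the simulation, and each of the four has its own analysis. In this paper, we observe that all four compare two costs whose integrands differ by a small defect plus a multiple of the distance between the states. This comparison takes a few lines and needs to be made only once.

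\subsection{Literature review.}

\subsubsection{Stackelberg mean field games and penalization.}

We refer to~\cite{CD} for mean field games and to~\cite{EMP} for models with a principal. Penalized terminal constraints are also studied in~\cite{FH} for mean field leader-follower games, in~\cite{CEL} for mean field control, and in~\cite{LZZ} for Stackelberg games with a robust leader. The passage to the limit, both in~\cite{DL} and here, is a form of the classical argument for penalty methods; see~\cite{LY}. The closest work to ours is~\cite{DL} itself, which contains the only proof of its theorem that we know. Its results are cited with their arXiv numbering.

\subsubsection{Stability estimates.}

Comparing two systems driven by the same noise through Gr\"onwall's inequality is standard, and our particle coupling is the one in~\cite{Sznitman}. The error analysis of~\cite{DL} builds on that of Carmona and Lauri\`ere~\cite{CL}. We measure the distance between two controls along one reference trajectory, a device that appears for discrete time control in~\cite[Lemma 4.1]{BCSW}. The rate of convergence of empirical measures of independent samples is taken from Fournier and Guillin~\cite{FG}.

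\subsubsection{Neural network approximation.}

The idea of recovering exponentials from a periodic activation by a quadrature rule is due to Mhaskar and Micchelli~\cite{MM}. Related quadrature errors for sigmoidal activations are estimated in~\cite{FW}. Periodizing a Lipschitz function by reflection is also a known device; see for instance~\cite{HSSV}.

\subsection{Contributions and paper structure.}

Our first contribution is a short, self-contained proof of the main theorem of~\cite{DL} at full strength (Theorem~\ref{thm:penalty}). The basic tools, Gr\"onwall's inequality and It\^o's isometry, are those of~\cite{DL}. The saving comes from applying them to all the coefficients at once. One estimate at fixed times replaces the successive estimates on the maximum of the state, the principal's cost, the value process and the penalty. Feasibility and optimality of the limit then follow from a single inequality.

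Our second contribution is to obtain the three approximation bounds from that same estimate. This dispenses with the propagation of chaos theorem, the derivatives on the space of measures, and the analysis of exit events used in~\cite{DL}. An explicit identity replaces the approximation theorem of~\cite{MM}. The hypotheses and conclusions of these three results differ in some respects from those of~\cite{DL}, and a remark after each one lists the differences.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the results and proves the main theorem, using an estimate established in Appendix~\ref{app:penalty}. The rest of the appendix concerns only the numerical approximations. Section~\ref{sec:conclusion} concludes.

\section{Model.}
\label{sec:model}

In this section, we recall the single-level problems of~\cite[Section 3]{DL}.

\subsection{Preliminaries and notation.}

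Fix $T>0$ and a filtered probability space carrying a $d$-dimensional Wiener process $W$ and a square-integrable, $\mathcal F_0$-measurable initial state $\zeta$ in $\RR^m$. The volatility $\sigma$ is constant. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, with $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_\infty$ for the supremum norm of a function. Measures on $\RR^m$ have finite second moments and are compared in the Wasserstein distance $W_2$. For $u,v\in(-\infty,+\infty]$, the notation $|u-v|\le c$ means that $u\le v+c$ and $v\le u+c$.

Fix $K>0$. A \emph{control} is a triple $\beta=(\lambda,z,y_0)$ of continuous functions
\[
\lambda:[0,T]\times\RR^m\to\RR,\qquad z:[0,T]\times\RR^m\to\RR^d,\qquad y_0:\RR^m\to\RR,
\]
such that $\lambda(t,\cdot)$ and $z(t,\cdot)$ are $K$-Lipschitz and bounded by $K(1+|x|)$. We view it as the function $\beta(t,x_0,x)=(\lambda(t,x),z(t,x),y_0(x_0))$. Let $\VV$ be any set of controls; the set used in~\cite{DL} is one example. Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and on the data of the model, and may change from line to line.

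\subsection{The constrained and the penalized problems.}

Let $b$ and $f$ be the agent's drift and running cost, evaluated at the minimizer of the Hamiltonian as in~\cite[(3.1)]{DL}. They are functions of $(t,x,\lambda,z,\mu)$. Let $g$ be the agent's terminal cost, and let $f_0$ and $g_0$ be the principal's running and terminal costs. A control $\beta$ determines the processes
\begin{equation}
\label{eq:dynamics}
\begin{aligned}
X_t&=\zeta+\int_0^t b(s,X_s,\lambda_s,z_s,\mu_s)\,ds+\sigma W_t,\\
Y_t&=y_0(\zeta)-\int_0^t f(s,X_s,\lambda_s,z_s,\mu_s)\,ds+\int_0^t z_s\cdot dW_s,
\end{aligned}
\end{equation}
where $\lambda_s=\lambda(s,X_s)$, $z_s=z(s,X_s)$, and $\mu_s$ is the law of $X_s$. We write $X^\beta$ and $\mu^\beta$ when the control matters. The terminal residual and the principal's cost are
\[
\cR^\beta=Y_T-g(X_T,\mu_T;\lambda_T),\qquad
J^0(\beta)=\EE\Big[\int_0^T f_0(t,\mu_t,\lambda_t)\,dt+g_0(\mu_T,\lambda_T)\Big].
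\]

The \textbf{original problem} is to minimize $J^0$ over the feasible set $\UU=\{\beta\in\VV:\cR^\beta=0\text{ a.s.}\}$. Given a penalty function $\bP$ and a weight $\nu\ge0$, the \textbf{penalized problem} is to minimize
\[
J^0_\nu(\beta)=J^0(\beta)+\nu\,\EE\big[\bP(\cR^\beta)\big]
\]
over $\VV$. An $\epsilon$-minimizer of either problem is an element of the corresponding set whose cost is within $\epsilon$ of the infimum.

\section{Main theoretical results.}
\label{sec:main}

We treat the penalization first, and then the three approximations in the order in which they are made.

\paragraph{Analysis of the penalized problem.}

\begin{assumption}
\label{as:lip}
There is a constant $L$ such that:
\begin{enumerate}[label=\textbf{(A\theassumption.\arabic*)},align=left]
\item The functions $b,f,g,f_0,g_0$ are measurable and $L$-Lipschitz in $(x,\lambda,z,\mu)$, uniformly in $t$. Their values at $(x,\lambda,z,\mu)=(0,0,0,\delta_0)$ are integrable in $t$.
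\item The function $\bP:\RR\to[0,\infty)$ is $L$-Lipschitz, and $\bP(x)=0$ if and only if $x=0$.
\end{enumerate}
\end{assumption}

The Lipschitz conditions and the condition on $\bP$ follow from~\cite[Assumption 3.2]{DL}. Measurability and integrability, which make the equations and costs meaningful, are implicit there. By the usual Picard iteration, \eqref{eq:dynamics} has a unique solution with $\sup_t\|X_t\|<\infty$. Thus $J^0$ is finite. The penalty may be infinite, since no growth condition is placed on $y_0$.

\begin{theorem}[Main result 1: penalization]
\label{thm:penalty}
Suppose that Assumption~\ref{as:lip} holds and that $\UU$ is not empty. Let $\nu_k\to+\infty$ and $\epsilon_k\to\epsilon$, and let $\beta_k\in\VV$ be an $\epsilon_k$-minimizer of $J^0_{\nu_k}$. If $\bar\beta\in\VV$ is a limit point of $(\beta_k)_k$ for $\|\cdot\|_\infty$, then $\bar\beta$ is an $\epsilon$-minimizer of the original problem.
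\end{theorem}

\begin{remark}
This contains~\cite[Theorem 3.5]{DL}. That $\UU$ is not empty is taken for granted there (see Remark 3.1 and the first step of the proof in~\cite{DL}), and the conclusion cannot hold otherwise. We do not use the fourth moment of $\zeta$, the lower bounds on $f_0$ and $g_0$, or the particular form of $\bP$ assumed in~\cite{DL}.
\end{remark}

The proof uses the following estimate, established in Appendix~\ref{app:penalty}: for all controls $\beta,\beta'$ and all $\nu\ge0$,
\begin{equation}
\label{eq:lipJ}
|J^0_\nu(\beta)-J^0_\nu(\beta')|\le C(1+\nu)\|\beta-\beta'\|_\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Pass to a subsequence along which $\beta_k\to\bar\beta$, and fix $\beta\in\UU$ and $\nu\ge0$. As soon as $\nu_k\ge\nu$,
\[
J^0_\nu(\bar\beta)-C(1+\nu)\|\beta_k-\bar\beta\|_\infty
\le J^0_\nu(\beta_k)\le J^0_{\nu_k}(\beta_k)\le J^0_{\nu_k}(\beta)+\epsilon_k=J^0(\beta)+\epsilon_k .
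\]
Letting $k\to\infty$ gives $J^0(\bar\beta)+\nu\,\EE[\bP(\cR^{\bar\beta})]\le J^0(\beta)+\epsilon$. Since $\nu$ is arbitrary, $\EE[\bP(\cR^{\bar\beta})]=0$, that is, $\bar\beta\in\UU$. What remains of the inequality says that $\bar\beta$ is $\epsilon$-optimal.
\end{proof}

\paragraph{Finite population approximation.}

Let $(\zeta^i,W^i)_{i\le N}$ be independent copies of $(\zeta,W)$, the first being $(\zeta,W)$ itself. The particle $X^{N,i}$ solves~\eqref{eq:dynamics} with input $(\zeta^i,W^i)$ and with $\mu_t$ replaced by $\mu^N_t=\frac1N\sum_i\delta_{X^{N,i}_t}$. The same replacements in $J^0_\nu(\beta)$ define $J^0_{\nu,N}(\beta)$. This cost is the same for every particle, so it equals the average used in~\cite{DL}. Set
\[
\epsilon_m(N)=\begin{cases}N^{-1/2}&\text{if }m<4,\\ N^{-1/2}\log(1+N)&\text{if }m=4,\\ N^{-2/m}&\text{if }m>4.\end{cases}
\]

\begin{theorem}[Main result 2: particles]
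\label{thm:particles}
Suppose that Assumption~\ref{as:lip} holds and that $\|\zeta\|_4<\infty$. Then, for every control $\beta$,
\[
|J^0_{\nu,N}(\beta)-J^0_\nu(\beta)|\le C(1+\nu)\sqrt{\epsilon_m(N)\log(1+N)} .
\]
If $\|\zeta\|_q<\infty$ for some $q>4$, the bound holds with $\sqrt{\epsilon_m(N)}$ in place of the square root above.
\end{theorem}

\begin{remark}
The rate stated in~\cite[Theorem 3.8]{DL} is $\sqrt{\epsilon_{m+1}(N)}$, under four moments. Theorem~\ref{thm:particles} implies it for $m\ge3$. For $m\le2$ we obtain it only under a higher moment. Proposition~\ref{prop:counter} shows that, with four moments alone, it is false in these dimensions.
\end{remark}

The proof is in Appendix~\ref{app:particles}.

\paragraph{Discrete time approximation.}

Let $\Delta t=T/N_T$ and $t_n=n\Delta t$. Let $\tau_t$ be the largest grid point in $[0,t]$, so that $\tau_T=T$. In every integrand of the particle system and of its cost, freeze the time, the state and the empirical measure at $\tau_t$. This gives the Euler scheme $\check X^{i}_{t_n}$, its empirical measure $\check\mu_{t_n}$, and the cost $J^0_{\nu,N,N_T}(\beta)$.

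\begin{assumption}
\label{as:time}
Each function $h$ among $b,f,f_0,\lambda,z$ satisfies
\[
|h(t,\theta)-h(s,\theta)|\le L|t-s|^{1/2}(1+|\theta|^2).
\]
Here $\theta$ stands for the arguments other than time, and the size of a measure $\mu$ is $W_2(\mu,\delta_0)$.
\end{assumption}

\begin{theorem}[Main result 3: time steps]
\label{thm:time}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:time} hold and that $\|\zeta\|_4<\infty$. Then, for all $N$ and $N_T$,
\[
|J^0_{\nu,N,N_T}(\beta)-J^0_{\nu,N}(\beta)|\le C(1+\nu)\sqrt{\Delta t}.
\]
\end{theorem}

\begin{remark}
This is the rate of~\cite[Theorem 3.10]{DL}, without its differentiability conditions. We keep Assumption~\ref{as:lip} in force, although that statement does not repeat it. The hypotheses of~\cite{DL} imply Assumption~\ref{as:time} for $f_0$, $\lambda$ and $z$, but they list no time regularity for $b$ and $f$. Some is needed: if $b$ equals $1$ at rational multiples of $T$ and $0$ elsewhere, then every Euler scheme sees the drift $1$, while the equation sees the drift $0$.
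\end{remark}

The proof is in Appendix~\ref{app:time}.

\paragraph{Neural network approximation.}

As in~\cite{DL}, let the activation $\psi:\RR\to\RR$ be $2\pi$-periodic and of class $C^3$, with $\hat\psi_1=\int_{-\pi}^\pi\psi(u)e^{-iu}du\ne0$. A network with $n$ neurons is a function $x\mapsto\sum_{j=1}^n c_j\psi(w_j\cdot x+\theta_j)$ on $\RR^m$, with real parameters. A \emph{network control} of width $n_{\rm in}$ is a triple $\beta'=(\lambda',z',y_0')$, defined at the grid times, such that at each of these times its $d+2$ scalar components are networks with at most $n_{\rm in}$ neurons in total.

\begin{theorem}[Main result 4: neural networks]
\label{thm:nn}
Suppose that Assumption~\ref{as:lip} holds and that $\|\zeta\|_4<\infty$. Let $\beta$ be a control such that $y_0$ is $K$-Lipschitz and $|y_0(0)|\le K$. For every $n_{\rm in}\ge(d+2)3^m2^{2m+1}$, there is a network control $\beta'$ of width $n_{\rm in}$, with $C$-Lipschitz components, such that
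\[
|J^0_{\nu,N,N_T}(\beta)-J^0_{\nu,N,N_T}(\beta')|\le C(1+\nu)\,n_{\rm in}^{-1/(2m+1)} .
\]
Here $C$ also depends on $\hat\psi_1$, on $\|\psi'''\|_\infty$ and on $B=\max_n|b(t_n,0,0,0,\delta_0)|$.
\end{theorem}

\begin{remark}
The exponent stated in~\cite[Theorem 3.11]{DL} is $1/(2m+2)$, and the computation in its proof yields $1/(6m+6)$. The controls there have bounded derivatives, so $y_0$ is Lipschitz. Our constant involves $\|\psi'''\|_\infty$ where theirs involves $\|\psi'\|_\infty$, and it depends on the grid only through $B$.
\end{remark}

The proof is in Appendix~\ref{app:nn}.

\section{Conclusion.}
\label{sec:conclusion}

For Lipschitz data, the convergence of the penalty method follows from one comparison between two costs. Under the additional hypotheses stated above, so do the errors of its implementation. Like~\cite[Theorem 3.5]{DL}, Theorem~\ref{thm:penalty} describes limit points without asserting that they exist. It would be useful to find conditions on the game that provide them, and to extend the comparison to the quadratic costs that are common in applications.

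\appendix

\section{Auxiliary Proofs}

\subsection{Penalization analysis}
\label{app:penalty}

We collect in one vector everything that enters the dynamics or the cost:
\[
\Phi^\beta(t,x_0,x,\mu)=(b,\ f,\ z,\ f_0,\ g,\ g_0,\ y_0),
\]
where $\lambda$ and $z$ are evaluated at $(t,x)$, and $y_0$ at $x_0$. Changing first the control and then the point $(x,\mu)$, we obtain from Assumption~\ref{as:lip}
\begin{equation}
\label{eq:Phi}
|\Phi^\beta(t,x_0,x,\mu)-\Phi^{\beta'}(t,x_0,x',\mu')|
\le c_0\big(|\beta-\beta'|(t,x_0,x)+|x-x'|+W_2(\mu,\mu')\big),
\end{equation}
where $c_0$ depends only on $L$ and on the Lipschitz constants of $\lambda'(t,\cdot)$ and $z'(t,\cdot)$.

Let $A=(A^b,A^f,A^z,A^{f_0},A^g,A^{g_0},A^y)$ be any progressively measurable process of this shape for which the following integrals exist. Define its state and its realized cost by
\begin{align*}
X^A_t&=\zeta+\int_0^tA^b_s\,ds+\sigma W_t,\\
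\cC^A&=\int_0^TA^{f_0}_t\,dt+A^{g_0}_T+\nu\bP\Big(A^y_T-\int_0^TA^f_t\,dt+\int_0^TA^z_t\cdot dW_t-A^g_T\Big).
\end{align*}

\begin{lemma}[Comparison]
\label{lem:comparison}
Let $A$ and $A'$ be two such processes, and let $r(t)=\sup_{s\le t}\|X^A_s-X^{A'}_s\|$. Suppose that $r(T)<\infty$ and that, for some $c,\delta\ge0$,
\[
\|A_t-A'_t\|\le\delta+c\,r(t),\qquad t\in[0,T].
\]
Then $\|\cC^A-\cC^{A'}\|\le C(1+\nu)\delta$, where $C$ depends only on $c$, $L$ and $T$.
\end{lemma}

\begin{proof}
The noise cancels in $X^A-X^{A'}$, so Minkowski's inequality gives $r(t)\le\int_0^t(\delta+c\,r(s))\,ds$. Gr\"onwall's inequality for $\delta+c\,r$ then yields $\|A_t-A'_t\|\le\eta:=\delta e^{cT}$ for all $t$. Hence, in $L^2$, each terminal value in $\cC^A$ changes by at most $\eta$ and each time integral by at most $T\eta$. By It\^o's isometry, the stochastic integral changes by at most $\sqrt T\eta$. Since $\bP$ is $L$-Lipschitz, the total is at most $\big(1+T+\nu L(2+T+\sqrt T)\big)\eta$.
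\end{proof}

\begin{proof}[Proof of~\eqref{eq:lipJ}]
Take $A_t=\Phi^\beta(t,\zeta,X^\beta_t,\mu^\beta_t)$, so that $X^A=X^\beta$ and $\EE\,\cC^A=J^0_\nu(\beta)$. Define $A'$ in the same way from $\beta'$. Since $W_2(\mu^\beta_t,\mu^{\beta'}_t)\le\|X^\beta_t-X^{\beta'}_t\|$, inequality~\eqref{eq:Phi} is the hypothesis of Lemma~\ref{lem:comparison} with $\delta=c_0\|\beta-\beta'\|_\infty$ and $c=2c_0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:penalty}.

\subsection{Finite population approximation}
\label{app:particles}

We first record two facts used in all the remaining proofs. If the pairs $(\xi^i,\eta^i)$ have the same law and $p\ge2$, then matching $\xi^i$ with $\eta^i$ and applying Jensen's inequality gives
\begin{equation}
\label{eq:match}
\Big\|W_2\Big(\frac1N\sum_i\delta_{\xi^i},\frac1N\sum_i\delta_{\eta^i}\Big)\Big\|_p\le\|\xi^1-\eta^1\|_p .
\end{equation}
Next, the drift is bounded by $|b(t,0,0,0,\delta_0)|+C(1+|x|+W_2(\mu,\delta_0))$. If $\|\zeta\|_p<\infty$, then~\eqref{eq:match} with $\eta^i=0$ and the inequalities of Minkowski and Gr\"onwall give
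\begin{equation}
\label{eq:moments}
\sup_t\|X^\beta_t\|_p\le C,\qquad\sup_t\|X^{N,1}_t\|_p\le C,\qquad\max_n\|\check X^1_{t_n}\|_p\le C(1+B),
\end{equation}
with $B$ as in Theorem~\ref{thm:nn}. These bounds also show that $r(T)<\infty$ in each use of Lemma~\ref{lem:comparison} below.

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Let $\bar\mu^N_t$ be the empirical measure of the $N$ independent copies of $X^\beta_t$ driven by the $(\zeta^i,W^i)$. Take
\[
A_t=\Phi^\beta(t,\zeta,X^{N,1}_t,\mu^N_t),\qquad A'_t=\Phi^\beta(t,\zeta,X^\beta_t,\mu^\beta_t).
\]
By~\eqref{eq:Phi}, \eqref{eq:match} and the triangle inequality through $\bar\mu^N_t$, Lemma~\ref{lem:comparison} applies with $c=2c_0$ and $\delta=c_0\sup_t\|W_2(\bar\mu^N_t,\mu^\beta_t)\|$.

It remains to bound $\delta$, which involves only independent samples. We use~\cite[Lemma 5 and inequality (4)]{FG}: if $\bar\mu^N$ is the empirical measure of $N$ independent samples from a law $\mu$ on $\RR^m$ with a finite moment of order $q>2$, then
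\[
\EE\,W_2^2(\bar\mu^N,\mu)\le C\sum_{\ell\ge0}4^{-\ell}\sum_{n\ge0}2^{-(q-4)n/2}\min\{2^{-qn/2},u_\ell\},\qquad u_\ell=2^{m\ell/2}N^{-1/2},
\]
where $C$ depends on $m$, $q$ and a bound on that moment. By~\eqref{eq:moments}, this applies to $\mu^\beta_t$ uniformly in $t$. If $q>4$, the inner sum is at most $C\min\{1,u_\ell\}$. If $q=4$, it is at most $C\log(1+N)\min\{1,u_\ell\}$, as one sees by splitting at $4^{-n}=N^{-1/2}$. Finally, splitting at $u_\ell=1$ gives $\sum_\ell4^{-\ell}\min\{1,u_\ell\}\le C\epsilon_m(N)$.
\end{proof}

The next example repeats, at many scales, the lower bound for a law with a gap in its support given in~\cite[Section 1.2]{FG}. That logarithms arise in the upper bound at the critical moment is noted there; see also~\cite{Tran}.

\begin{proposition}
\label{prop:counter}
For $m\in\{1,2\}$, there are data satisfying~\cite[Assumption 3.2]{DL}, a control $\beta$ and a constant $c>0$ such that, for large $N$,
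\[
J^0_{\nu,N}(\beta)-J^0_\nu(\beta)\ge cN^{-1/4}\sqrt{\log\log N}.
\]
\end{proposition}

\begin{proof}
Let $m=1$; for $m=2$, add a coordinate that the costs ignore. Take $T=\sigma=1$, $b=f=g=f_0=0$ and $\beta=0$. For $j\ge1$, let $a_j=4^j$, and let $\PP(\zeta=3a_j)$ be proportional to $a_j^{-4}j^{-2}$, so that $\|\zeta\|_4<\infty$. Let $\mu$ be the law of $\zeta+W_1$ and let $g_0=W_2(\cdot,\mu)$. The difference of the costs is then $\EE\,W_2(\bar\mu^N,\mu)$.

Every coupling of $\bar\mu^N$ and $\mu$ moves a mass of at least
\[
D_j=\big(\bar\mu^N([2a_j,\infty))-\mu((a_j,\infty))\big)^+
\]
over a distance of at least $a_j$. Since $\sum_{j:a_j\le s}a_j^2\le2s^2$, we get $2W_2^2(\bar\mu^N,\mu)\ge\sum_ja_j^2D_j$.

We have $p_j:=\mu([2a_j,\infty))\ge ca_j^{-4}j^{-2}$ and $\mu((a_j,2a_j))\le\PP(|W_1|\ge a_j/4)\le2e^{-a_j^2/32}$. Let $I_N$ be the set of $j$ with $\sqrt{\log N}\le j\le\frac1{10}\log N$. Uniformly over $I_N$, we have $p_j\to0$, $Np_j\to\infty$ and $\mu((a_j,2a_j))=o(1/N)$. By the central limit theorem for binomial laws, $\PP(D_j\ge\sqrt{p_j/N})\ge c$ for $j\in I_N$ and large $N$. Jensen's inequality for the Euclidean norm now gives
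\[
\sqrt2\,\EE\,W_2(\bar\mu^N,\mu)\ge\Big(\sum_{j\in I_N}a_j^2\big(\EE\sqrt{D_j}\big)^2\Big)^{1/2}\ge cN^{-1/4}\Big(\sum_{j\in I_N}\frac1j\Big)^{1/2}.
\]
The last sum is equivalent to $\frac12\log\log N$.
\end{proof}

\subsection{Discrete time approximation}
\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Take
\[
A_t=\Phi^\beta(t,\zeta,X^{N,1}_t,\mu^N_t),\qquad A'_t=\Phi^\beta(\tau_t,\zeta,\check X^1_{\tau_t},\check\mu_{\tau_t}).
\]
Then $X^{A'}$ agrees with $\check X^1$ on the grid, and $\EE\,\cC^{A'}=J^0_{\nu,N,N_T}(\beta)$. By Assumption~\ref{as:time} and~\eqref{eq:moments}, the drift $A^b_t$ is bounded in $L^2$, so $\|X^{N,1}_t-X^{N,1}_{\tau_t}\|\le C\sqrt{\Delta t}$. Using Assumption~\ref{as:time} for the time variable, and \eqref{eq:Phi} and \eqref{eq:match} for the others, we get
\[
\|A_t-A_{\tau_t}\|\le C\sqrt{\Delta t}\,\big(1+\|X^{N,1}_t\|_4^2\big)+2c_0\|X^{N,1}_t-X^{N,1}_{\tau_t}\|\le C\sqrt{\Delta t}.
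\]
Also $\|A_{\tau_t}-A'_t\|\le2c_0\,r(t)$, again by~\eqref{eq:Phi} and~\eqref{eq:match}. Lemma~\ref{lem:comparison} applies with $\delta=C\sqrt{\Delta t}$.
\end{proof}

\subsection{Neural network approximation}
\label{app:nn}

The error in the next lemma is bounded on the whole space, which is why no exit events are needed.

\begin{lemma}
\label{lem:network}
Let $h:\RR^m\to\RR$ be $K$-Lipschitz with $|h(0)|\le K$. For every integer $M\ge2$, there is a network $\varphi$ with at most $3^mM^{2m+1}$ neurons such that
\[
\Lip(\varphi)\le C,\qquad|\varphi(x)-h(x)|\le C\,\frac{1+|x|^2}{M}\quad\text{for all }x\in\RR^m.
\]
The constant $C$ depends only on $m$, $K$, $\hat\psi_1$ and $\|\psi'''\|_\infty$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a trigonometric polynomial.}
Let $s$ be the triangle wave $\arcsin\circ\sin$, applied to each coordinate, and let $H(x)=h(Ms(x))$. This function is $2\pi$-periodic in each variable, $KM$-Lipschitz, and bounded by $CM$. Since $Ms(x/M)$ has norm at most $|x|$ and equals $x$ when $|x|\le M$,
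\[
|H(x/M)-h(x)|\le2K|x|\mathbf 1_{\{|x|>M\}}\le2K|x|^2/M .
\]
Convolve $H$ in each variable with Jackson's kernel~\cite[Chapter 7, \S2]{DeVL}. This is a nonnegative trigonometric polynomial $\kappa$ of degree at most $M^2$, with $\int_{-\pi}^\pi\kappa=1$ and $\int_{-\pi}^\pi|u|\kappa(u)\,du\le C/M^2$. We obtain a real function $p(x)=\sum_{|k|_\infty\le M^2}c_ke^{ik\cdot x}$ with
\[
\|p-H\|_\infty\le C/M,\qquad\|p\|_\infty\le CM,\qquad\Lip(p)\le KM .
\]

\textbf{Step 2: a network.}
Write $\psi(u)=\sum_\ell\gamma_\ell e^{i\ell u}$, where $\gamma_1\ne0$ and $|\gamma_\ell|\le\|\psi'''\|_\infty|\ell|^{-3}$ for $\ell\neq0$. Let $\theta_j=2\pi j/M$. Summing over the roots of unity gives
\[
\frac1M\sum_{j=1}^Me^{i\theta_j}\psi(u-\theta_j)=\sum_{\ell\equiv1\ (\mathrm{mod}\ M)}\gamma_\ell e^{i\ell u}.
\]
Put $u=k\cdot x$, multiply by $c_k/\gamma_1$, sum over $k$ and take real parts:
\[
Q(x):=\sum_{k,j}\operatorname{Re}\Big(\frac{c_ke^{i\theta_j}}{M\gamma_1}\Big)\psi(k\cdot x-\theta_j)
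=\sum_{\ell\equiv1\ (\mathrm{mod}\ M)}\operatorname{Re}\Big(\frac{\gamma_\ell}{\gamma_1}\Big)\,p(\ell x).
\]
The first sum is a network with $M(2M^2+1)^m\le3^mM^{2m+1}$ neurons. The second is $p$ plus dilates of $p$, with indices $\ell=1+nM$ for $n\ne0$, and these satisfy $|\ell|\ge|n|M/2$. Therefore
\[
\|Q-p\|_\infty\le CM^{-3}\|p\|_\infty\le CM^{-2},\qquad
\Lip(Q)\le\Lip(p)\sum_\ell\frac{|\ell\gamma_\ell|}{|\gamma_1|}\le CM .
\]
The network $\varphi(x)=Q(x/M)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Let $M\ge2$ be the largest integer with $(d+2)3^mM^{2m+1}\le n_{\rm in}$. Define $\beta'$ by applying Lemma~\ref{lem:network} to each scalar component of $\beta$ at each grid time. Take $A_t=\Phi^\beta(\tau_t,\zeta,\check X^1_{\tau_t},\check\mu_{\tau_t})$, and define $A'$ in the same way from $\beta'$ and its Euler scheme. The components of $\beta'$ are $C$-Lipschitz, so $c_0\le C$ in~\eqref{eq:Phi}. By~\eqref{eq:Phi} and~\eqref{eq:match}, Lemma~\ref{lem:comparison} applies with $c=2c_0$ and
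\[
\delta=c_0\max_n\big\|(\beta-\beta')(t_n,\zeta,\check X^1_{t_n})\big\|
\le\frac CM\Big(1+\max_n\|\check X^1_{t_n}\|_4^2\Big).
\]
By~\eqref{eq:moments} and the choice of $M$, this is at most $Cn_{\rm in}^{-1/(2m+1)}$.
\end{proof}

\end{document}
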